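# One Stationary Policy for All Terminal Rewards in Communicating Stopped Markov Decision Processes: A bound in the dimension of control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stopped Markov decision process with the constraint $\mathbb E\tau\le\alpha$ is usually solved by fitting both the policy and the stopping time to the rewards. We ask how much the budget $\alpha$ must grow if the policy is fixed in advance. Let the model be finite and communicating, and let $d\ge1$ be the dimension of the space spanned by the changes that actions make to a transition law. We prove that there is a stationary policy under which stationary randomized stopping attains every stopped distribution that any pair attains within budget $\alpha$, in mean time at most $\alpha+\theta(\alpha-1+\varrho)$. Here $\varrho$ is the mean time needed to restore the initial distribution, and $\theta=O(d\log 2d)$ regardless of the numbers of states and actions. An example requires $\theta\ge d$, and $\theta\ge d/2$ even for history-dependent policies, so the order is optimal up to the logarithm. The main tool is a Foster-type inequality for nonreversible chains that does not involve the number of states.

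Key words: Stopped Markov decision process, constrained stopping time, occupation measure, low-rank control, Foster's theorem.

## 1 Introduction

Optimal stopping under a bound on the mean stopping time goes back to Nachman [11] and Kennedy [8]. Horiguchi [6] treats a process that is also controlled. He describes a pair of a policy and a randomized stopping time by its running and stopped occupation measures, and shows that stationary pairs produce all such measures. Both members of the pair are then chosen according to the rewards, the budget and the initial distribution. We ask how much of this work the stopping time can do alone.

For a given irreducible chain, the least mean time in which stopping turns one distribution into another was determined by Lovász and Winkler [9]. The closest work on choosing the chain is that of Coppersmith, Doyle, Raghavan and Snir [2]. For deterministic moves with symmetric costs on $N$ points, they construct one random walk that follows every closed tour at no more than $N-1$ times its cost, and show that this factor is optimal. Tetali [12] took up nonsymmetric costs and nonreversible chains. These bounds rest on versions of Foster's theorem [5] and grow at least linearly in $N$.

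Bounds free of $N$ are known for a different task. In finite-horizon models whose whole kernel has low rank, small families of nonstationary policies cover the state distributions of all policies [7, 10]. Frequencies of visits, however, do not control the time a stationary policy needs to reach a target. Simple random walk on a path has the same frequencies as the deterministic sweep, but takes $N-1$ times as long to cross.

We show that, in every finite communicating model, the factor can be taken to be $O(d\log 2d)$, where $d$ is the dimension of control defined below. No symmetry is assumed, the targets are arbitrary distributions, and the uncontrolled part of the motion may have full rank. To our knowledge, no bound depending on $d$ alone was known.

We now fix notation, following [6]. The state space $S$ and the action space $A$ are finite. The row vector $p_i(a)=(p_{ij}(a))_{j\in S}$ is the law of motion, and $e_i$ is the unit mass at $i$. We write $\|\cdot\|$ for the $\ell_1$ norm. The state and action at time $t\ge1$ are $X_t$ and $\Delta_t$.

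Let $\Pi$ be the set of randomized history-dependent policies and $\Pi_S$ the set of stationary ones. For $w\in\Pi_S$, the matrix $P(w)$ has rows $p_i(w)=\sum_a w(a|i)p_i(a)$. Let $\mathcal S$ be the set of stopping times of the history enlarged by an independent uniform variable. Its subset $\mathcal S_S$ consists of the rules that stop with a fixed probability $\delta(i)$ at each visit to $i$. For an initial distribution $\beta$ and $\alpha\ge1$, the problem of [6] is

$$\textbf{COP}:\quad\text{maximize } J(\beta,\pi,\tau)=\mathbb E^\pi_\beta\Big[\sum_{t=1}^{\tau-1}c(X_t,\Delta_t)+r(X_\tau)\Big]\quad\text{subject to }\mathbb E^\pi_\beta\tau\le\alpha .$$

We denote its supremum by $V(\beta,\alpha)$.

Throughout, the model is assumed to be *communicating*: $P(w)$ is irreducible whenever all $w(a|i)$ are positive. The *dimension of control* is

$$d:=\dim\operatorname{span}\{p_i(a)-p_i(b): i\in S,\ a,b\in A\}.$$

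If $d=0$, policies do not affect the motion, so we assume $d\ge1$. Whenever $p_i(a)=p_i^0+\sum_{l=1}^n\lambda_l(i,a)v_l$, with arbitrary rows $p^0_i$ and fixed vectors $v_l$, we have $d\le n$. This includes kernels of rank $n$. Let $k_i$ be the number of distinct rows among $p_i(a)$, $a\in A$, and put

$$k:=\sum_{i\in S}(k_i-1),\qquad \theta:=\min\{k,\ 370\,d\,(10+\log_2 d)\}. \tag{1.1}$$

The numerical constants have not been optimized.

For distributions $\beta,\gamma$ on $S$, define the access time and the reset time by

$$H(\beta,\gamma):=\inf\{\mathbb E^\pi_\beta\tau-1:(\pi,\tau)\in\Pi\times\mathcal S,\ X_\tau\text{ has law }\gamma\},\qquad \varrho(\beta):=\sup_\gamma H(\gamma,\beta).$$

Let $H_w(\beta,\gamma)$ be the same infimum over $\{w\}\times\mathcal S_S$. If every state has a restart action with $p_i(a)=\beta$, then $\varrho(\beta)\le1$.

We say that a policy $\pi^*$ has *overhead* $\vartheta$ if, for every $\beta$ and every pair $(\pi,\tau)$ with $\mathbb E^\pi_\beta\tau<\infty$, some $\sigma\in\mathcal S$ gives the same law of the stopped state under $\pi^*$ and satisfies

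$$\mathbb E^{\pi^*}_\beta\sigma\le \mathbb E^\pi_\beta\tau+\vartheta\,\big(\mathbb E^\pi_\beta\tau-1+\varrho(\beta)\big). \tag{1.2}$$

With a restart action, the budget is thus multiplied by at most $1+\vartheta$.

Section 2 collects facts on occupation measures. Section 3 proves the Foster-type inequality. In Section 4 we obtain a stationary policy with overhead $\theta$, apply it to **COP** with nonnegative running rewards that depend only on the state, and prove the lower bounds.

## 2 Preliminaries

For a pair with $\mathbb E^\pi_\beta\tau<\infty$, the running and stopped occupation measures are

$$x(i,a)=\sum_{t\ge1}\mathbb P^\pi_\beta(X_t=i,\Delta_t=a,\tau>t),\qquad y(i)=\mathbb P^\pi_\beta(X_\tau=i).$$

The state running measure is $\bar x(i)=\sum_a x(i,a)$.

**Lemma 2.1** ([6, Lemmas 3.1 and 3.3]). *For such a pair,*

$$\mathbb E^\pi_\beta\tau=1+\|x\|,\qquad y=\beta+\sum_{i,a}x(i,a)(p_i(a)-e_i),$$

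*and $J(\beta,\pi,\tau)=\sum_{i,a}c(i,a)x(i,a)+\sum_i r(i)y(i)$.*

The next two lemmas are known in substance [6, 9]. We include their short proofs.

**Lemma 2.2.** *Let $P=P(w)$ be irreducible. Suppose that $\beta,\gamma$ are distributions, $z\ge0$ and $\gamma=\beta+z(P-I)$. Put $\delta(i)=\gamma(i)/(\gamma(i)+z(i))$, with $0/0=1$. Under $w$ and $\beta$, the stationary rule $\delta$ has state running measure $z$, stopped measure $\gamma$ and mean $1+\|z\|$.*

*Proof.* Let $U=\operatorname{diag}(1-\delta)$. From $z+\gamma=\beta+zP$ we get $z=\beta U+zPU$. Since $P$ is irreducible and $\delta\not\equiv0$, the spectral radius of $PU$ is less than 1. Hence $z=\sum_{n\ge0}\beta U(PU)^n$, which is the state running measure of the rule. Lemma 2.1 gives the rest. ▮

**Lemma 2.3.** *Let $P=P(w)$ be irreducible and let $\xi$ be a row vector with sum zero. Then*

$$L_w(\xi):=\min\{\|z\|:z\ge0,\ z(P-I)=\xi\}=\max\{\xi f: Pf-f\le1\}.$$

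*This quantity is finite and continuous in such $(w,\xi)$.*

*Proof.* Let $\nu$ be the invariant distribution. The solutions of $z(P-I)=\xi$ are $z^0+t\nu$, where $z^0$ is the unique solution with sum zero. The minimum is therefore $\max_j(-z^0_j/\nu_j)$, which is continuous. The second expression follows by linear programming duality. ▮

In particular, $H$ and $\varrho$ are finite.

## 3 A Foster-type inequality

In this section $Q$ is an irreducible stochastic matrix on a finite set $E$, and $m>0$ is an invariant measure of any total mass. Put $m_{uv}=m_uQ(u,v)$, and let $Q^*(v,u)=m_{uv}/m_v$ be the reversed kernel. We assume that there is a vector $s\ge0$ with

$$Q^*(v,u)\le s_u\quad(u,v\in E),\qquad \|s\|\le d. \tag{3.1}$$

Let

$$\mathcal F=\Big\{f:E\to\mathbb R\ :\ \sum_u m_u|f(u)-Qf(u)|\le2\Big\}.$$

For $f\in\mathcal F$, let $M_u$ be a median of $f$ under $Q(u,\cdot)$, and put

$$\psi^f(u)=\sum_v m_{uv}|f(v)-M_u|=\min_{t\in\mathbb R}\sum_v m_{uv}|f(v)-t|.$$

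Our aim is to bound $\sum_u\sup_{f\in\mathcal F}\psi^f(u)$, in which each $u$ may use its own $f$.

We use the energy $\mathcal E(g)=\frac12\sum_{u,v}m_{uv}(g(u)-g(v))^2$; see [4] for its role in nonreversible chains. The overshoot of a level $t$ from $u$ is

$$\chi_t(u)=\begin{cases}\sum_v m_{uv}(f(v)-t)^+,& f(u)\le t,\\[2pt] \sum_v m_{uv}(t-f(v))^+,& f(u)>t,\end{cases}$$

with $\chi_{\pm\infty}=0$. The first lemma is a discrete form of the truncation estimate for elliptic equations with measure data [1].

**Lemma 3.1.** *Let $f\in\mathcal F$, $t\in\mathbb R$ and $h>0$.*

(i) *The truncation $g=\min\{\max\{f,t\},t+h\}$ satisfies $\mathcal E(g)\le h$.*

(ii) *$\|\chi_t\|\le1$.*

*Proof.* Let $\phi$ be nondecreasing with values in an interval of length $h$, and let $\Phi$ be a primitive of $\phi$. By invariance of $m$,

$$\sum_{u,v}m_{uv}\big[\Phi(f(v))-\Phi(f(u))-\phi(f(u))(f(v)-f(u))\big]=\sum_u m_u\phi(f(u))(f-Qf)(u)\le h .$$

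For the inequality, subtract the midpoint of the interval from $\phi$. This does not change the sum, because $\sum_u m_u(f-Qf)(u)=0$.

For (i), let $\phi$ be the truncation map. It is nondecreasing and 1-Lipschitz, so the bracket is at least $\frac12(g(v)-g(u))^2$. For (ii), take $\phi=1_{(t,\infty)}$ and $h=1$. The left side is then $\|\chi_t\|$. ▮

**Lemma 3.2.** *There are nonnegative numbers $\eta_u$ and $D(u,v)$, independent of $f$, with*

$$\sum_u m_u\eta_u\le10d,\qquad \sum_{u,v}m_{uv}D(u,v)\le140d,$$

*such that for all $f\in\mathcal F$, $u,v\in E$ and $h>0$:*

(i) *$h\,Q(u,\{f\ge M_u+h\})\le2\eta_u$ and $h\,Q(u,\{f\le M_u-h\})\le2\eta_u$;*

(ii) *$|M_u-M_v|\le D(u,v)$.*

*Proof.* The operator $\bar Q=(Q+Q^*)/2$ is self-adjoint on $L^2(m)$, and $\mathcal E(g)=\langle g,(I-\bar Q)g\rangle_m$. By the triangle inequality for the Hilbert–Schmidt norm and (3.1),

$$\operatorname{tr}\bar Q^2\le\operatorname{tr}QQ^*=\sum_{u,v}Q(u,v)Q^*(v,u)\le d .$$

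So at most $4d$ eigenvalues of $\bar Q$ exceed $1/2$. The eigenvalue 1 belongs only to the constants. Let $(\varphi_l)$ be an orthogonal eigenbasis for the eigenvalues in $(1/2,1)$, scaled so that $\mathcal E(\varphi_l)=1$. Define

$$R(u,v)=\sum_l(\varphi_l(u)-\varphi_l(v))^2,\qquad \eta_u=\sum_vQ(u,v)R(u,v)+\frac{2s_u}{m_u},$$

$$D(u,v)=5\big(\eta_u+R(u,v)+\eta_v\big).$$

Then $\sum_{u,v} m_{uv}R(u,v)\le8d$, which gives both stated sums.

Write any function as $g=g_1+g_2$, where $g_1$ is its spectral component for the eigenvalues above $1/2$. Then $\mathcal E(g)=\mathcal E(g_1)+\mathcal E(g_2)$, and the Cauchy–Schwarz inequality gives

$$(g_1(u)-g_1(v))^2\le R(u,v)\,\mathcal E(g_1). \tag{3.2}$$

By (3.1),

$$\sum_vQ(u,v)g_2(v)^2\le\frac{s_u}{m_u}\sum_v m_vg_2(v)^2\le\frac{2s_u}{m_u}\mathcal E(g_2).$$

Combining these bounds by the triangle inequality in $L^2(Q(u,\cdot))$, and using Cauchy–Schwarz again, we get

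$$\sum_vQ(u,v)(g(v)-g_1(u))^2\le\eta_u\,\mathcal E(g). \tag{3.3}$$

For (i), let $g$ be the truncation of $f$ to $[M_u,M_u+h]$. Under $Q(u,\cdot)$ it equals $M_u$ with probability at least $1/2$, and $M_u+h$ with probability $q=Q(u,\{f\ge M_u+h\})$. Its variance is therefore at least $qh^2/2$. By (3.3) and Lemma 3.1(i), the variance is at most $\eta_uh$. This proves the first bound, and the second follows by considering $-f$.

For (ii), suppose $h=M_v-M_u>0$ and truncate $f$ to $[M_u,M_v]$. By (3.3), Lemma 3.1(i) and the definition of a median,

$$|M_u-g_1(u)|\le\sqrt{2\eta_uh},\qquad |M_v-g_1(v)|\le\sqrt{2\eta_vh}.$$

With (3.2), this gives $\sqrt h\le\sqrt{2\eta_u}+\sqrt{R(u,v)}+\sqrt{2\eta_v}\le\sqrt{D(u,v)}$. The other case is symmetric. ▮

The tail bound in (i) is of order $1/h$, so it cannot be integrated to bound $\psi^f$. We use it only at the two ends of an interval. Put

$$\omega(u)=2s_u+4m_u\eta_u+\sum_v m_{uv}D(u,v),\qquad\text{so that}\quad\|\omega\|\le182d .$$

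**Lemma 3.3.** *If $f\in\mathcal F$ and $-\infty\le t^-<f(u)\le t^+\le\infty$, then*

$$\psi^f(u)\le\sum_{v:\ t^-<f(v)<t^+}\psi^f(v)Q^*(v,u)+\omega(u)+\chi_{t^-}(u)+\chi_{t^+}(u).$$

*Proof.* For finite $t^+$ we claim that

$$\sum_{v:\ f(v)\ge t^+}m_{uv}|f(v)-M_u|\le\chi_{t^+}(u)+2m_u\eta_u. \tag{3.4}$$

If $M_u<t^+$, write $f(v)-M_u=(f(v)-t^+)+(t^+-M_u)$ and apply Lemma 3.2(i). If $M_u\ge t^+$, then $M_u$ is also a median of $g=\max\{f,t^+\}$. The left side of (3.4) is then at most

$$\sum_v m_{uv}|g(v)-M_u|\le\sum_v m_{uv}|g(v)-t^+|=\chi_{t^+}(u).$$

In the same way, the terms with $f(v)\le t^-$ contribute at most $\chi_{t^-}(u)+2m_u\eta_u$.

For the remaining $v$, use

$$|f(v)-M_u|\le|f(v)-Qf(v)|+|Qf(v)-M_v|+|M_v-M_u|,$$

multiply by $m_{uv}$ and sum. The first terms contribute at most $2s_u$, by (3.1). The second term is at most $\psi^f(v)/m_v$, and the third is at most $D(u,v)$. Adding all contributions proves the lemma. ▮

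**Theorem 3.1.** *Under (3.1),*

$$\sum_{u\in E}\ \sup_{f\in\mathcal F}\psi^f(u)\le184\,d\,(10+\log_2d).$$

*Proof.* Define row vectors

$$\zeta_0=0,\qquad \zeta_{n+1}=\zeta_nQ^*+\omega+2s .$$

They do not depend on $f$. Since $Q^*$ is stochastic, $\|\zeta_n\|\le184dn$.

Fix $f\in\mathcal F$. Starting from $\varepsilon_0=\psi^f$, we construct vectors $\varepsilon_n\ge0$ such that

$$\psi^f\le\zeta_n+\varepsilon_n,\qquad \|\varepsilon_{n+1}\|\le\tfrac12\|\varepsilon_n\|,\qquad \varepsilon_{n+1}=0\ \text{ if }\ \|\varepsilon_n\|\le2. \tag{3.5}$$

Given $\varepsilon_n$, regard it as a measure on $E$. For each integer $l\ge1$ with $2l<\|\varepsilon_n\|$, take the least $t$ with $\varepsilon_n(\{f\le t\})\ge2l$. Let $T$ be the set of these levels. It has at most $\|\varepsilon_n\|/2$ elements, and it is empty if $\|\varepsilon_n\|\le2$. Every component $O$ of $\mathbb R\setminus T$ satisfies $\varepsilon_n(\{f\in O\})\le2$. Put

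$$\varepsilon_{n+1}=\sum_{t\in T}\chi_t .$$

Lemma 3.1(ii) gives the last two assertions of (3.5).

For each $u$, apply Lemma 3.3 with the consecutive points $t^-<f(u)\le t^+$ of $T\cup\{\pm\infty\}$. By the induction hypothesis and (3.1), the sum in that lemma is at most $(\zeta_nQ^*)(u)+2s_u$. Hence $\psi^f\le\zeta_{n+1}+\varepsilon_{n+1}$, which completes the construction.

The case $n=1$ gives $\|\psi^f\|\le184d+\frac12\|\psi^f\|$, so $\|\varepsilon_0\|\le368d$. For $n_0=\lceil\log_2(184d)\rceil$ we get $\|\varepsilon_{n_0}\|\le2$, and therefore $\varepsilon_{n_0+1}=0$. Thus $\psi^f\le\zeta_{n_0+1}$ for every $f\in\mathcal F$. Finally, $n_0+1\le10+\log_2d$. ▮

## 4 Correction times and a universal policy

Let $w\in\Pi_S$ be such that $P=P(w)$ is irreducible, with invariant distribution $\nu$. Put

$$Z_{ia}=p_i(a)-p_i(w),\qquad \ell_w(i,a)=L_w(Z_{ia})\ge0 .$$

We call $\ell_w(i,a)$ the *correction time*. It is the additional running measure with which $w$ reproduces the effect of taking action $a$ once at $i$. The vectors $Z_{ia}$ span a space of dimension at most $d$, and

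$$\sum_a w(a|i)Z_{ia}=0. \tag{4.1}$$

We first bound the correction time averaged under $w$ itself.

**Lemma 4.1.** $\ \sum_{i,a}\nu_iw(a|i)\ell_w(i,a)\le k$.

*Proof.* Fix $i$ and merge actions having the same row. Let $h_{ji}$ be the mean number of steps from $j$ to $i$ under $P$, with $h_{ii}=0$. If $Pf-f\le1$, optional stopping gives $f(i)-f(j)\le h_{ji}$. Hence

$$-Z_{ib}f\le1+f(i)-p_i(b)f\le t_b:=1+\sum_jp_{ij}(b)h_{ji}.$$

By (4.1) and Lemma 2.3, $w(a|i)\ell_w(i,a)\le\sum_{b\ne a}w(b|i)t_b$. The mean return time to $i$ is $\sum_bw(b|i)t_b=1/\nu_i$. Summing over the $k_i$ actions shows that state $i$ contributes at most $k_i-1$. ▮

**Lemma 4.2.** $\ \sum_{i,a}\nu_iw(a|i)\ell_w(i,a)\le370\,d\,(10+\log_2d)$.

*Proof.* We construct a chain satisfying (3.1) from the part of the motion that actions can change. Let

$$E=\{(i,a):w(a|i)>0,\ Z_{ia}\ne0\}.$$

If $E$ is empty, the sum is zero. Otherwise, for $u=(i,a)\in E$ put

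$$\mu_u=\nu_iw(a|i),\qquad B(i,u)=\tfrac12w(a|i)\|Z_u\|,\qquad K(u,j)=\frac{|Z_u(j)|}{\|Z_u\|},$$

and $B(i',u)=0$ for $i'\ne i$. By (4.1) and $Z_{ia}(j)\ge-P(i,j)$,

$$(BK)(i,j)=\tfrac12\sum_aw(a|i)|Z_{ia}(j)|=\sum_aw(a|i)Z_{ia}(j)^-\le P(i,j).$$

So $P_0=P-BK$ satisfies $0\le P_0\le P$ and $P_0\ne P$. Its spectral radius is less than 1, and $G=(I-P_0)^{-1}\ge0$.

Consider the chain on $S\cup E$ that moves within $S$ by $P_0$, from $S$ to $E$ by $B$, and from $E$ to $S$ by $K$. It is irreducible. Its entrance kernel into $E$ is the stochastic matrix $\Gamma=GB$. Watched only on $E$, it is an irreducible chain with matrix $Q=K\Gamma$. Put $m=\nu B$ and $n=mK$. Then $n=\nu(I-P_0)$, so

$$nG=\nu,\qquad mQ=n\Gamma=m,\qquad \mu_u|Z_u(j)|=2m_uK(u,j). \tag{4.2}$$

To verify (3.1) we use weights familiar from $\ell_1$ sampling [3]. The vectors $(\mu_uZ_uf)_{u\in E}$, $f\in\mathbb R^S$, form a subspace of $\ell_1(E)$ of dimension at most $d$. By Auerbach's lemma, it has a basis $(\xi^l)$ of unit vectors whose coordinate functionals have norm 1. Put $s_u=\sum_l|\xi^l_u|$. Then $\|s\|\le d$, and $|\xi_u|\le s_u\|\xi\|$ for every $\xi$ in the subspace. Taking $f=1_{\{j\}}$ and using (4.2) gives

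$$m_uK(u,j)\le s_un_j. \tag{4.3}$$

Multiplying by $\Gamma(j,v)$ and summing over $j$ gives $m_uQ(u,v)\le s_um_v$, which is (3.1).

Now let $Pf-f\le1$. Since $\nu(Pf-f)=0$, we have $\nu|f-Pf|\le2$. Put $\hat f=Kf$ and $q=G(f-Pf)$. The identity $(I-P_0)f=B\hat f+(f-Pf)$ and (4.2) give

$$f=\Gamma\hat f+q,\qquad n|q|\le\nu|f-Pf|\le2 .$$

It follows that $\hat f-Q\hat f=Kq$ and $m|Kq|\le n|q|\le2$. Thus $\hat f\in\mathcal F$.

Let $M_u$ be a median of $\hat f$ under $Q(u,\cdot)$. As $Z_u$ has sum zero, (4.2) and (4.3) yield

$$\mu_uZ_uf\le2m_u\sum_jK(u,j)|f(j)-M_u|\le2\psi^{\hat f}(u)+2s_u\,n|q|\le2\psi^{\hat f}(u)+4s_u .$$

Take the supremum over $f$ for each $u$, and then sum over $u$. By Lemma 2.3 and Theorem 3.1, the total is at most $368d(10+\log_2d)+4d$. ▮

Next we choose $w$ so that the same bound holds for the stationary frequencies of every policy. Let

$$\mathcal M=\Big\{\mu\in\mathbb R_+^{S\times A}:\ \|\mu\|=1,\ \sum_{i,a}\mu(i,a)(p_i(a)-e_i)=0\Big\}.$$

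**Theorem 4.1.** *There exist $w^*\in\Pi_S$, with $P(w^*)$ irreducible, and row vectors $z_{ia}\ge0$ such that*

$$z_{ia}(P(w^*)-I)=p_i(a)-p_i(w^*)\qquad(i\in S,\ a\in A), \tag{4.4}$$

$$\sum_{i,a}\mu(i,a)\|z_{ia}\|\le\theta\qquad(\mu\in\mathcal M). \tag{4.5}$$

*Proof.* As the model is communicating, $\mathcal M$ contains a strictly positive vector $\mu^0$. For $0<\epsilon\le1/2$, let $\mathcal M_\epsilon=(1-\epsilon)\mathcal M+\epsilon\mu^0$. Each $\mu\in\mathcal M_\epsilon$ defines a policy $w_\mu(a|i)=\mu(i,a)/\bar\mu(i)$, where $\bar\mu(i)=\sum_a\mu(i,a)$. Its chain is irreducible with invariant distribution $\bar\mu$. Lemmas 4.1 and 4.2 give $\langle\ell_{w_\mu},\mu\rangle\le\theta$.

Send $\mu$ to the Euclidean projection of $\mu+\ell_{w_\mu}$ onto $\mathcal M_\epsilon$. This map is continuous by Lemma 2.3, so Brouwer's theorem gives a fixed point $\mu_\epsilon$. Writing $w_\epsilon=w_{\mu_\epsilon}$, we have

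$$\langle\ell_{w_\epsilon},\mu\rangle\le\langle\ell_{w_\epsilon},\mu_\epsilon\rangle\le\theta\qquad(\mu\in\mathcal M_\epsilon).$$

Since $\ell_{w_\epsilon}\ge0$, it follows that $\langle\ell_{w_\epsilon},\mu\rangle\le\theta/(1-\epsilon)$ for all $\mu\in\mathcal M$.

Taking $\mu=\mu^0$ shows that the minimizers $z^\epsilon_{ia}$ defining $\ell_{w_\epsilon}(i,a)$ are bounded. Along a sequence $\epsilon\to0$, they and $w_\epsilon$ converge to limits $z_{ia}$ and $w^*$ satisfying (4.4) and (4.5).

It remains to prove irreducibility. If a nonempty set $C$ is closed for $P(w^*)$, then $(P(w^*)-I)1_C\ge0$. By (4.4), $p_i(a)1_C\ge p_i(w^*)1_C=1$ for all $i\in C$ and $a\in A$. So $C$ is closed under every action, and $C=S$. ▮

**Theorem 4.2.** *In every finite communicating model, the policy $w^*$, which depends only on the law of motion, has the overhead $\theta$ given in (1.1). More precisely:*

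(i) *Let $(\pi,\tau)$ have $\mathbb E^\pi_\beta\tau<\infty$ and occupation measures $x,y$. Then there is $\sigma\in\mathcal S_S$ such that $(w^*,\sigma)$, started from $\beta$, has stopped measure $y$, has state running measure at least $\bar x$, and satisfies*

$$\mathbb E^{w^*}_\beta\sigma\le\mathbb E^\pi_\beta\tau+\theta\big(\mathbb E^\pi_\beta\tau-1+H(y,\beta)\big).$$

(ii) *For every closed tour of distributions $\beta_0,\beta_1,\dots,\beta_n=\beta_0$,*

$$\sum_{l=1}^nH_{w^*}(\beta_{l-1},\beta_l)\le(1+\theta)\sum_{l=1}^nH(\beta_{l-1},\beta_l).$$

*Proof.* For (i), put $z=\bar x+\sum_{i,a}x(i,a)z_{ia}$, so that $z\ge\bar x$. By (4.4) and Lemma 2.1,

$$z(P(w^*)-I)=\sum_{i,a}x(i,a)(p_i(a)-e_i)=y-\beta .$$

Lemma 2.2 gives $\sigma\in\mathcal S_S$ with occupation measures $z,y$ and

$$\mathbb E^{w^*}_\beta\sigma=\mathbb E^\pi_\beta\tau+\sum_{i,a}x(i,a)\|z_{ia}\|. \tag{4.6}$$

Let $x'$ be the running measure of any pair that leads from $y$ to $\beta$ in finite mean time. By Lemma 2.1, $x+x'$ is a nonnegative multiple of an element of $\mathcal M$. By (4.5), the sum in (4.6) is at most $\theta(\|x\|+\|x'\|)$. Taking the infimum over $x'$ proves (i).

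For (ii), choose any pair of finite mean time for each leg. The sum of their running measures is again a nonnegative multiple of an element of $\mathcal M$. Add (4.6) over the legs, apply (4.5), and take infima. ▮

**Corollary 4.1.** *Let $r$, $\beta$ and $\alpha\ge1$ be arbitrary, and suppose that $c(i,a)=c(i)\ge0$. Put $\alpha'=\alpha+\theta(\alpha-1+\varrho(\beta))$. Then there is $\sigma\in\mathcal S_S$, randomizing in at most one state, with*

$$\mathbb E^{w^*}_\beta\sigma\le\alpha',\qquad J(\beta,w^*,\sigma)\ge V(\beta,\alpha).$$

*If every state has a restart action to $\beta$, then $\alpha'\le(1+\theta)\alpha$.*

*Proof.* Maximize $zc+\gamma r$ over the polytope of $(z,\gamma,t)\ge0$ satisfying

$$\gamma+z(I-P(w^*))=\beta,\qquad \sum_iz(i)+t=\alpha'-1 .$$

By Theorem 4.2(i) and Lemma 2.1, the maximum is at least $V(\beta,\alpha)$.

As in [6], we pass to an optimal extreme point. Let $S'=\{i:z(i)+\gamma(i)>0\}$ at that point. The constraint columns of its positive variables are linearly independent. They vanish in the rows of states outside $S'$, because $z+\gamma=\beta+zP(w^*)$. So at most $|S'|+1$ variables are positive, and at most one state has both $z(i)>0$ and $\gamma(i)>0$. Lemma 2.2 supplies $\sigma$. ▮

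We close with an example showing that both the factor $d$ and the reset time are needed.

**Theorem 4.3.** *For every integer $d\ge1$ and every real $\varrho\ge1$, there are a communicating model with dimension of control $d$ and $k=d$, and a distribution $\beta$ with $\varrho(\beta)=\varrho$, with the following property. Inequality (1.2) for this $\beta$ forces $\vartheta\ge d$ if $\pi^*$ is stationary, and $\vartheta\ge d/2$ if $\pi^*$ is arbitrary.*

*Proof.* Take $S=\{0,1,\dots,d+1\}$, $A=\{1,\dots,d+1\}$ and $\beta=e_0$. At state 0, action $a$ leads to state $a$. At any other state, under every action, the process returns to 0 with probability $1/\varrho$ and otherwise stays. The dimension of control and $k$ both equal $d$, and $\varrho(\beta)=\varrho$.

Each $e_j$ with $j\ge1$ is attained with $\tau=2$. So (1.2) requires the time $T_j$ of the first visit to $j$ under $\pi^*$ to satisfy

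$$\mathbb E T_j\le2+\vartheta(1+\varrho).$$

Each excursion from 0 takes $1+\varrho$ steps on average. If $\pi^*=w$ is stationary, some $j$ has $w(j|0)\le1/(d+1)$. On average at least $d$ excursions precede the visit to $j$, so $\mathbb ET_j\ge2+d(1+\varrho)$.

For an arbitrary policy, we may assume that all $T_j$ are almost surely finite. The $l$-th smallest of them follows at least $l-1$ complete excursions, so its mean is at least $2+(l-1)(1+\varrho)$. Averaging over $l=1,\dots,d+1$ gives some $j$ with $\mathbb ET_j\ge2+\frac d2(1+\varrho)$. ▮

The least overhead that a stationary policy can guarantee in all finite communicating models is therefore exactly $k$ as a function of $k$. As a function of $d$, it lies between $d$ and $370\,d\,(10+\log_2d)$. We do not know whether the logarithm can be removed. The policy $w^*$ comes from a fixed-point argument, and we make no claim about computing it efficiently.
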